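# The Singular Values of Random Matrices with Independent Rows and the Rademacher Complexity of Invariant Transformation Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a random matrix with independent rows we bound the expected number of singular values above any level from both sides, up to universal constants in the count and in the level. The rows may have different, arbitrary distributions in a separable Hilbert space. The bound is a variational expression involving only distances to fixed subspaces and sums of independent scalar variables. It determines the expectation of every unitarily invariant norm up to a universal factor, and hence the Rademacher complexity of every bounded, orthogonally invariant class of linear transformations. In one deterministic orthonormal basis, every expected Schatten norm of order $p\ge2$ is equivalent to the expected $\ell_p$-norm of the row and column lengths.

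## 1 Introduction

Linear multi-task learning couples its tasks through a constraint on the matrix of their weight vectors. Many constraints, such as the common subspace of Ando and Zhang [1] or a bound on a Schatten norm, depend only on the singular values. Maurer [16] gave dimension-free upper bounds for the Rademacher complexity of such classes in terms of the data covariance. He asked whether their dependence on the number of tasks, and their restriction on the Schatten exponent, are real.

We determine the complexity itself, up to a universal factor, for every such class, every sample and every distribution. This follows from a description of the whole singular spectrum of a matrix with independent rows.

### 1.1 Rademacher complexity and random transformations

Let $H$ be a real separable Hilbert space. A bounded linear map $W:H\to\mathbb R^m$ has *rows* $w^l\in H$, defined by $(Wt)_l=\langle w^l,t\rangle$. Its singular values are $s_1(W)\ge\dots\ge s_m(W)\ge0$, and $\|W\|_p$ is their $\ell_p$-norm. Given inputs $x_1^l,\dots,x_n^l$ for each of $m$ tasks and independent uniform signs $\sigma_i^l$, a class $\mathcal F$ of such maps has empirical Rademacher complexity

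$$\hat{\mathcal R}^m_n(\mathcal F)(\mathbf x)=\frac2{mn}E_\sigma\sup_{V\in\mathcal F}\operatorname{tr}(W^*V),\qquad w^l=\sum_{i=1}^n\sigma_i^lx_i^l .$$

This quantity controls the task-averaged estimation error [16, Theorem 1].

A *symmetric norm* is a norm $\Phi$ on $\mathbb R^m$, invariant under permutations and sign changes, with $\Phi(1,0,\dots,0)=1$. Write $\Phi(W)=\Phi(s_1(W),\dots,s_m(W))$. Up to scaling, all unitarily invariant norms have this form [5].

Suppose that $\mathcal F$ is invariant under orthogonal transformations of $H$ and of $\mathbb R^m$, and that $b=\sup_{V\in\mathcal F}\|V\|_\infty$ is positive and finite. By von Neumann's trace inequality,

$$\hat{\mathcal R}^m_n(\mathcal F)(\mathbf x)=\frac{2b}{mn}E_\sigma\Phi(W),\qquad \Phi(W)=\frac1b\sup_{V\in\mathcal F}\sum_ks_k(W)s_k(V),\tag{1}$$

and $\Phi$ is a symmetric norm. The rows of $W$ are independent. They remain so when the inputs are random and the tasks are sampled independently. Both the empirical and the expected complexity are therefore expected norms of matrices with independent rows.

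### 1.2 Two-sided bounds

Now let $W$ have *arbitrary* independent rows, and put $N_W(\lambda)=\#\{k:s_k(W)>\lambda\}$.

**Definition 1.** *Let $F\subset H$ be a finite-dimensional subspace, $P$ the orthogonal projection onto $F^\perp$, and $\lambda>0$. Let $W_{F,\lambda}$ have rows $Pw^l/\max(\lambda,\|Pw^l\|)$. Define*

$$\nu(\lambda)=\inf_F\Big\{\dim F+\sum_l\Pr\{\operatorname{dist}(w^l,F)>\lambda\}+\sup_{(e_j)}\sum_j\Pr\{\|W_{F,\lambda}e_j\|>1\}\Big\},$$

*where the subspaces $F$ and the orthonormal bases $(e_j)$ are deterministic. Set $\tau_k=\inf\{\lambda>0:\nu(\lambda)\le k/8\}$.*

The function $\nu$ is nonincreasing and tends to zero. Each $\|W_{F,\lambda}e_j\|^2$ is a sum of independent variables in $[0,1]$, so no random eigenvalue or eigenvector occurs in the definition.

Below, $C$ and $c$ denote positive universal constants, and $\asymp$ means equality up to such a factor.

**Theorem 1.** *There is a universal constant $K$ such that the following holds for every random $W:H\to\mathbb R^m$ with independent rows.*

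*(I) For every $\lambda>0$,*

$$\tfrac1{28}\,\nu(11\lambda)\le EN_W(\lambda)\le4\,\nu(\lambda/K).$$

*(II) For every symmetric norm $\Phi$,*

$$E\Phi(W)\asymp\Phi(\tau_1,\dots,\tau_m)+E\max_l\|w^l\|.$$

*(III) There is an orthonormal basis $(e_j)$, depending only on the law of $W$, such that for every symmetric norm $\Phi$,*

$$E\Phi(W)\le C\big(E\Phi(\mathrm{row})+E\Phi(\mathrm{col})\big).$$

*Here $\mathrm{row}$ lists the numbers $\|w^l\|$ and $\mathrm{col}$ the $m$ largest numbers $\|We_j\|$, in decreasing order and padded with zeros. The two sides are equivalent if $\Phi(a)=\Psi(a_1^2,\dots,a_m^2)^{1/2}$ for a symmetric norm $\Psi$. For all $2\le p\le\infty$,*

$$E\|W\|_p\asymp E\Big(\sum_l\|w^l\|^p\Big)^{1/p}+E\Big(\sum_j\|We_j\|^p\Big)^{1/p}.\tag{2}$$

No centering or moment assumption is made, and the expectations in (II) and (III) may be infinite. The constants do not depend on $m$, $H$, $p$, $\Phi$ or the distributions.

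### 1.3 Interpretation of the bounds

Part (I) says that large singular values have only three causes, one for each term of $\nu$.

The first is a fixed subspace shared by the rows. Many copies of one long vector produce a single large singular value. The second is a row far from that subspace, as happens for independent random directions in very high dimension.

The third is an accidental alignment of short rows. Draw $m$ rows uniformly from an orthonormal basis of $\mathbb R^m$, or uniformly from the unit sphere. Lengths and covariances agree, but $s_1$ has order $\sqrt{\ln m/\ln\ln m}$ in the first case and order one in the second. No formula in covariances and lengths can therefore be exact. The theorem shows that such alignments can be counted along a fixed orthonormal basis, although the singular vectors are random.

By (1), part (II) determines the complexity of every bounded invariant class. For subspace learning the class is $\{V:\operatorname{rank}V\le d,\ \|V\|_2\le B\sqrt m\}$, and $\Phi(W)^2=\sum_{k\le d}s_k^2$. By part (III), its complexity is given by the $d$ longest rows and the $d$ longest columns. For Schatten balls, scalar estimates turn (2) into an explicit bound. Write $Q_xy=\langle x,y\rangle x$.

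**Corollary 1.** *Let $\|x_i^l\|\le1$, $2\le p\le\infty$, $1/p+1/q=1$ and $\mathcal F=\{V:\|V\|_q\le B\sqrt m\}$. Put $\hat C^l=n^{-1}\sum_iQ_{x_i^l}$, $\hat C=m^{-1}\sum_l\hat C^l$, $\gamma=\max_l\|\hat C^l\|_\infty$ and $r=\min(p,2+\ln m)$. Then*

$$\hat{\mathcal R}^m_n(\mathcal F)(\mathbf x)\le\frac{CB}{\sqrt n}\Big(\|\hat C\|_{p/2}^{1/2}+m^{1/p-1/2}\sqrt{1+\gamma r}\Big).$$

*If all inputs are unit vectors, the reverse inequality holds with $c$ in place of $C$ and $0$ in place of $\gamma$.*

Thus the remainder $m^{-1/4}$ of [16] has the right exponent exactly when $p=4$. Bounds of this shape without the factor $\gamma$ come from the noncommutative Khintchine inequality [15]; see [17] for $p=\infty$.

The closest precursors of Theorem 1 assume independent *entries*. In the coordinate basis, (2) is due to Seginer [20] for centered iid entries and $p=\infty$, and to Latała, van Handel and Youssef [13] for centered Gaussian entries and $p\ge2$. Seginer also showed that it fails in that basis for weighted signs. Part (III) shows that a change of basis always repairs this failure. For weighted signs, Latała and Świątkowski [12] conjectured a formula for the operator norm. Latała [11] proved it up to an iterated logarithm. Meller [18], extending an argument of Fang, proves it for entries with regularly growing moments.

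For general independent rows, Rudelson's inequality [19] loses a logarithm, and noncommutative Rosenthal inequalities [10] have constants growing with $p$. Sharper norm bounds hold under distributional assumptions, for example in [2], [3] and [21]. None of these results gives two-sided bounds on the whole spectrum for arbitrary independent rows.

Section 2 collects auxiliary facts. Section 3 proves a moment inequality, and Section 4 proves part (I). Section 5 contains the proofs of parts (II) and (III) and of the corollary.

## 2 Definitions and auxiliary facts

For $J\subset\{1,\dots,m\}$ let $S_J=\sum_{l\in J}Q_{w^l}$, and put $S=W^*W$. For bounded rows write $\Sigma_l=EQ_{w^l}$ and $\Sigma=\sum_l\Sigma_l$.

We use standard facts on singular values from [5]. Multiplication by a contraction, in particular deletion of rows, does not increase them. Also $N_A(0)=\operatorname{rank}A$ and

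$$N_{A+A'}(a+a')\le N_A(a)+N_{A'}(a').\tag{3}$$

The unit sphere of a $d$-dimensional space has a $1/2$-net with at most $5^d$ points. The norm of an operator is at most twice its maximum on such a net.

If $a_1\ge\dots\ge a_m\ge0$ and $r$ is a positive integer, splitting the indices into residue classes gives

$$\Phi\big((a_{\lceil k/r\rceil})_{k\le m}\big)\le r\,\Phi(a).\tag{4}$$

The first lemma is the stopping argument of Hoffmann-Jørgensen (see [14]).

**Lemma 1.** *Let $f(J)\ge0$ be a function of the rows indexed by $J$. Suppose it is increasing and subadditive in $J$, with $f(\emptyset)=0$ and $f(\{l\})\le s$. Put $f=f(\{1,\dots,m\})$. For $t>0$ and integers $r\ge0$,*

$$\Pr\{f>r(t+s)\}\le\Pr\{f>t\}^r,\qquad Ef\le\frac{t+s}{\Pr\{f\le t\}}.$$

*Proof.* Suppose $r\ge1$ and $f>r(t+s)$. Let $l$ be the first index with $f(\{1,\dots,l\})>t$. This value is at most $t+s$, so $f(\{l+1,\dots,m\})>(r-1)(t+s)$. The later rows are independent of the event that the first index equals $l$. Monotonicity and induction give the first inequality, and summation over $r$ gives the second. □

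**Lemma 2.** *For bounded independent rows,*

$$E\|S-\Sigma\|_2^2\le\sum_lE\|w^l\|^4,\qquad E\sum_{l\ne r}\langle w^l,w^r\rangle^2\le\operatorname{tr}\Sigma^2.$$

*Proof.* As in [16, Lemma 5], the Hilbert–Schmidt variances of the independent operators $Q_{w^l}$ add. The second expectation equals $\sum_{l\ne r}\operatorname{tr}(\Sigma_l\Sigma_r)$. □

Let $\delta_l$ be independent and uniform on $\{0,1\}$, and independent of $W$. Put $S_\delta=\sum_l\delta_lQ_{w^l}$ and $A_l=\sum_{r\ne l}\delta_rQ_{w^r}$. Then $S=S_\delta+S_{1-\delta}$, and the two summands have the same law.

**Lemma 3.** *Let the rows be bounded, and let $g\ge0$ be a locally bounded Borel function with $g(0)=0$. Then*

$$E\operatorname{tr}\big(S_\delta\,g(S_\delta)\big)=\tfrac12\sum_lE\langle g(A_l+Q_{w^l})w^l,w^l\rangle,$$

$$\sum_lE\langle g(A_l)w^l,w^l\rangle\le2\|\Sigma\|_\infty E\operatorname{tr}g(S_\delta).$$

*Proof.* For the identity, expand the factor $S_\delta$. For the inequality, $A_l$ is independent of $(w^l,\delta_l)$ and equals $S_\delta$ when $\delta_l=0$. The $l$-th term is therefore $E\operatorname{tr}(\Sigma_lg(A_l))\le2E\operatorname{tr}(\Sigma_lg(S_\delta))$. □

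## 3 A moment inequality

Throughout this section $k\in\{1,2,4,\dots\}$, and we assume

$$\|w^l\|\le1\ \text{ for all } l,\qquad\Pr\{\|Wt\|>1\}\le e^{-k}\ \text{ for all unit vectors }t.\tag{5}$$

Lemma 1, applied to $f(J)=\langle S_Jt,t\rangle$, gives for unit $t$ and integers $r\ge0$

$$\Pr\{\|Wt\|^2>2r\}\le e^{-kr},\qquad\|\Sigma\|_\infty\le4.\tag{6}$$

**Proposition 1.** *Under (5), $E\operatorname{tr}S^{2k+1}\le C^k\operatorname{tr}\Sigma$. Consequently there is a universal $K_0$ with*

$$EN_W(K_0)\le e^{-128k}\operatorname{tr}\Sigma.$$

We first control small sets of rows. Bilu and Linial [6] and Latała [11] do this by counting connected subsets of a fixed graph. Here no graph is given, so we grow the sets using test vectors formed from rows already chosen.

**Lemma 4.** *Let $j\ge k$ be a power of two. There is a set $R\subset\{1,\dots,m\}$, depending on the rows, such that $E\operatorname{tr}S_R\le e^{-24j}\operatorname{tr}\Sigma$ and*

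$$\|S_J\|_\infty\le L_j:=10^6j/k\quad\text{whenever }|J|\le j\text{ and }J\cap R=\emptyset.$$

*Proof.* Choose $M=4^b\in\{2j,4j\}$ and put $\kappa=200M/k$. For each nonempty index set $I$, fix a $1/2$-net $\mathcal N(I)$ of the unit sphere of $\mathbb R^I$ with at most $5^{|I|}$ points.

A *chain with root $l_0$* consists of

- integers $0\le a\le c\le b$;
- disjoint index sets $I_a=\{l_0\},I_{a+1},\dots,I_c$ with $|I_i|\le4^i$, of which only the last may be empty;
- vectors $v_i\in\mathcal N(I_i)$ for $a\le i<c$.

Put $y_i=\sum_{l\in I_i}v_i(l)w^l$. The chain is *present* if, for all $a\le i<c$,

$$y_i\ne0\quad\text{and}\quad\langle w^l,y_i\rangle^2\ge4^iM^{-2}\|y_i\|^2\ \text{ for all }l\in I_{i+1}.\tag{7}$$

This event depends only on the rows in $I=\bigcup_iI_i$. The chain is *regular* if

$$\sum_{l\notin I}\langle w^l,y\rangle^2\le\kappa\|y\|^2\quad\text{for all }y\in\operatorname{span}\{w^l:l\in I\}.$$

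Let $R$ be the set of roots of chains that are present and not regular.

*Step 1: $R$ is small.* Condition on the rows of a present chain ending at $i<b$, and put $h=4^{i+1}$. There are at most $5^{h/4}\le2^h$ choices of $v_i$. For each choice, Markov's inequality and (6) show that the probabilities with which the remaining rows satisfy (7) sum to at most $\mu=16M^2/h$. These rows are independent. The expected number of admissible sets $I_{i+1}$ is thus at most $\sum_{s\le h}\mu^s/s!\le(e\mu/h)^h$.

The expected number of present extensions by one set is therefore at most $(10M/h)^{2h}$. These factors exceed one, and their product over all possible $h$ is at most

$$\exp\Big(2M\sum_{r\ge0}4^{-r}(\ln10+r\ln4)\Big)\le e^{8M}.$$

There are at most $(b+1)^2\le e^M$ pairs $(a,c)$. Given $w^{l_0}$, the expected number of present chains with root $l_0$ is hence at most $e^{9M}$.

Every chain has $|I|\le2M$. Condition on its rows and take a $1/2$-net in their span. If the chain is not regular, some net point $t$ has $\sum_{l\notin I}\langle w^l,t\rangle^2>\kappa/4$. By (6) this has probability at most $5^{2M}e^{-25M}\le e^{-21M}$. Thus $\Pr\{l_0\in R\mid w^{l_0}\}\le e^{-12M}\le e^{-24j}$, which proves the trace bound.

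*Step 2: an eigenvector without small coordinates.* Suppose that some $J_0$ disjoint from $R$ has $|J_0|\le j$ and $\|S_{J_0}\|_\infty>L_j$. Note that $L_j\ge230e\kappa$. Choose $J\subset J_0$ maximizing $e^{-|J|/j}\|S_J\|_\infty$. Then $\Lambda=\|S_J\|_\infty>230\kappa$.

Let $u\in\mathbb R^J$ be a unit eigenvector, with eigenvalue $\Lambda$, of the Gram matrix of these rows. Testing on the corresponding eigenvector of $S_J$ gives

$$\Lambda(1-u_l^2)\le\|S_{J\setminus\{l\}}\|_\infty\le e^{-1/j}\Lambda.$$

Hence $u_l^2\ge1/(2j)\ge1/M$ for all $l\in J$.

Write $\rho(I)=\sum_{l\in I}u_l^2$, and let $l_0$ maximize $|u_l|$. Since $l_0\notin R$, every present chain with this root is regular. Consider present chains inside $J$, with root $l_0$, such that

$$4^i/M\le\rho(I_i)<4^{i+1}/M\qquad(a\le i\le c).\tag{8}$$

For a suitable $a$, the root alone is such a chain. We show that every such chain can be extended. This is impossible, because $c\le b$.

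*Step 3: extension.* We claim that $s:=\|S_{I_i}\|_\infty^{1/2}\le5\sqrt\kappa$ for each $i$. This is clear for $i=a$. For $i>a$ and $A\subset I_i$, cut the chain at $i$ and replace $I_i$ by $A$. The result is present, hence regular. So the block $(I_i\setminus A)\times A$ of the Gram matrix has norm at most $\sqrt\kappa\,s$.

As in the decoupling argument of [8], the off-diagonal part of the Gram matrix on $I_i$ is four times the average of these blocks over all $A$. Therefore $s^2\le1+4\sqrt\kappa\,s$, which proves the claim.

Put $\theta=4^c/M$ and $I=\bigcup_iI_i$. The claim and (8) give

$$\Big\|\sum_{l\in I}u_lw^l\Big\|\le5\sqrt\kappa\sum_{i\le c}\sqrt{4^{i+1}/M}\le20\sqrt{\kappa\theta}.$$

Choose $v_c\in\mathcal N(I_c)$ with $\langle u,v_c\rangle\ge\sqrt\theta/2$, and let $y=\sum_{l\in I_c}v_c(l)w^l$. Then $\|y\|\le5\sqrt\kappa$, and the eigenvector equation gives

$$\sum_{l\in J}u_l\langle w^l,y\rangle=\Lambda\langle u,v_c\rangle\ge115\kappa\sqrt\theta.\tag{9}$$

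In particular $y\ne0$. Let $A$ be the set of $l\in J\setminus I$ with $\langle w^l,y\rangle^2\ge\theta\|y\|^2/M$. We bound the sum in (9) in three parts.

- The indices in $I$ contribute at most $100\kappa\sqrt\theta$.
- Those outside $I\cup A$ contribute at most $\sqrt\theta\|y\|\le5\kappa\sqrt\theta$, since $|J|\le M$.
- Those in $A$ contribute at most $5\kappa\sqrt{\rho(A)}$, by regularity.

It follows that $\rho(A)\ge4\theta$, and hence $c<b$.

Let $I_{c+1}$ be a minimal subset of $A$ with $\rho(I_{c+1})\ge4\theta$. Since $1/M\le u_l^2\le u_{l_0}^2<4\theta$, it has at most $4^{c+1}$ elements and $\rho(I_{c+1})<8\theta$. The extended chain satisfies (7) and (8), which is the required contradiction. □

The passage from small sets to the whole matrix uses that $S_\delta^j$ is a polynomial of degree $j$ in $\delta$. A related use of creation and annihilation operators in matrix concentration appears in [4].

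*Proof (of Proposition 1).* We may assume $T=\operatorname{tr}\Sigma>0$. For $j=k,2k,4k,\dots$ put

$$\alpha_j=\big(E\operatorname{tr}S_\delta^{2j+1}/T\big)^{1/(2j)}\le m.$$

Fix $j$ and let $D_l=(A_l+Q_{w^l})^j-A_l^j$. Lemma 3 and (6) give

$$E\operatorname{tr}S_\delta^{2j+1}=\tfrac12\sum_lE\|(A_l^j+D_l)w^l\|^2\le8E\operatorname{tr}S_\delta^{2j}+\sum_lE\|D_lw^l\|^2.\tag{10}$$

For fixed rows, expand $S_\delta^j=\sum_{|J|\le j}f_J\epsilon_J$, where $\epsilon_J=\prod_{l\in J}(2\delta_l-1)$ and the coefficients $f_J$ are self-adjoint. Then $D_l=2\sum_{J\ni l}f_J\epsilon_{J\setminus\{l\}}$. Lemma 4 gives $S_J\preceq L_j\,\mathrm{Id}+S_R$ for $|J|\le j$. By orthogonality of the $\epsilon_J$,

$$\sum_lE_\delta\|D_lw^l\|^2=4\sum_J\operatorname{tr}(S_Jf_J^2)\le4E_\delta\operatorname{tr}\big((L_j\,\mathrm{Id}+S_R)S_\delta^{2j}\big).\tag{11}$$

Hölder's inequality gives

$$E\operatorname{tr}S_\delta^{2j}\le T\alpha_j^{2j-1},\qquad E\operatorname{tr}(S_{1-\delta}S_\delta^{4j})\le E\operatorname{tr}S_\delta^{4j+1}.$$

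Since $S_R\preceq S_\delta+S_{1-\delta}$, the Cauchy–Schwarz inequality yields

$$E\operatorname{tr}(S_RS_\delta^{2j})\le(E\operatorname{tr}S_R)^{1/2}\big(E\operatorname{tr}(S_RS_\delta^{4j})\big)^{1/2}\le\sqrt2\,e^{-12j}T\alpha_{2j}^{2j}.$$

Substituting in (10) and (11), we obtain

$$\alpha_j^{2j}\le(8+4L_j)\alpha_j^{2j-1}+4\sqrt2\,e^{-12j}\alpha_{2j}^{2j}.$$

One of the two terms is at least half the left side, so $\alpha_j\le\max(16+8L_j,\ \alpha_{2j}/4)$. We have $L_{2j}=2L_j$, and the sequence $\alpha_j$ is bounded. Iteration therefore gives $\alpha_k\le16+8\cdot10^6$.

Finally, $E\operatorname{tr}S^{2k+1}\le2^{2k+1}E\operatorname{tr}S_\delta^{2k+1}$ and $N_W(K_0)\le K_0^{-4k-2}\operatorname{tr}S^{2k+1}$. □

## 4 Counting the large singular values

Proposition 1 requires the same tail bound in all directions. We now let the bound vary. The decomposition into an almost block diagonal part and small remainders adapts an idea of [13]. In our version the blocks are subspaces, and the block of a row depends on its realization.

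Put $\pi_i=e^{-8^i}$ for $i\ge0$. For $W$ with rows of length at most one, let $D_i(W)$ be the least dimension of a subspace $G_i$ such that

$$\Pr\{\|Wt\|>1\}\le\pi_i\quad\text{for all unit vectors }t\perp G_i.$$

The eigenvectors of $\Sigma$ with eigenvalue above $\pi_i$ span such a subspace, so $D_i(W)\le m/\pi_i$.

**Proposition 2.** *If $\|w^l\|\le1$ for all $l$, then with $K=2K_0+10$,*

$$EN_W(K)\le D_0(W)+\sum_{i\ge1}2^{-i-1}\pi_iD_i(W).$$

*Proof.* Restricting $W$ to $G_0^\perp$ lowers the count by at most $D_0$. It does not increase any $D_i$, since we may project $G_i$ onto $G_0^\perp$. So assume $G_0=\{0\}$. Then $\|\Sigma\|_\infty\le4$ by (6). Put $\varepsilon_i=\pi_i^2$, so that $\varepsilon_{i+1}=\varepsilon_i^8$.

*The decomposition.* Start with $U_0=T_0=\{0\}$ and define the following recursively for $i\ge1$.

- Let $U_i=U_{i-1}+G_i+T_{i-1}$. Let $P_i$ project onto $U_i\ominus U_{i-1}$, and let $d_i$ be its rank.
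- A vector $x$ has *level $i$* if $i$ is the first index with $\|P_ix\|^2>\varepsilon_i$.
- Let $\Sigma^{(i)}=\sum_lE[Q_{w^l}1\{w^l\text{ has level }i\}]$. Let $T_i$ be spanned by its eigenvectors with eigenvalue above $\varepsilon_i^2$.

Markov's inequality gives $\operatorname{tr}\Sigma^{(i)}\le4d_i/\varepsilon_i$, so $\dim T_i\le4d_i/\varepsilon_i^3$. Hence $d_1\le D_1$ and $d_{i+1}\varepsilon_{i+1}\le D_{i+1}\varepsilon_{i+1}+d_i\varepsilon_i/2$. Therefore

$$\Delta:=\sum_{i\ge1}d_i\varepsilon_i\le2\sum_{i\ge1}D_i\varepsilon_i.\tag{12}$$

Let $P=\sum_iP_i$. A unit vector $t\in\ker P$ is orthogonal to every $G_i$, so $\|Wt\|\le1$ almost surely. By separability, $\|W(\mathrm{Id}-P)\|_\infty\le1$ almost surely.

For $x$ of level $i$, write $Px=x^-+x^0+x^+$ with

$$x^-=\sum_{j<i}P_jx,\qquad x^0=(P_i+P_{i+1})x,\qquad x^+=\sum_{j>i+1}P_jx.$$

If $x$ has no level, put $x^-=Px$ and $x^0=x^+=0$. This gives $WP=W^-+W^0+W^+$. Each of the three matrices has independent rows. Denote their covariance sums by $\Sigma^-$, $\Sigma^0$ and $\Sigma^+$.

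*The part $W^0$.* Its $i$-th block consists of the rows of $W(P_i+P_{i+1})$ for which $w^l$ has level $i$. Blocks of equal parity have disjoint sets of rows and orthogonal domains. By (3),

$$N_{W^0}(2K_0)\le\sum_iN_{W(P_i+P_{i+1})}(K_0).$$

The range of $P_i+P_{i+1}$ is orthogonal to $G_{i-1}$. Proposition 1 applies there with $k=8^{i-1}$, for which $e^{-128k}=\varepsilon_{i+1}$. Thus

$$EN_{W^0}(2K_0)\le\sum_i4(d_i+d_{i+1})\varepsilon_{i+1}\le8\Delta.$$

Moreover, $\Sigma^0=\sum_i(P_i+P_{i+1})\Sigma^{(i)}(P_i+P_{i+1})$ has norm at most $8$.

*The part $W^+$.* We have $\Sigma^+=\sum_i\Gamma_i$, where $\Gamma_i$ is the compression of $\Sigma^{(i)}$ to a subspace orthogonal to $T_i$. So $\|\Gamma_i\|_\infty\le\varepsilon_i^2$ and $\operatorname{tr}\Gamma_i\le4d_i/\varepsilon_i$. It follows that $\|\Sigma^+\|_\infty\le1$ and

$$\operatorname{tr}(\Sigma^+)^2\le2\sum_{i\le j}\frac{4d_i}{\varepsilon_i}\varepsilon_j^2\le16\Delta.$$

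The Gram matrix of $W^+$ has diagonal entries at most one. The number of its eigenvalues above $4$ is thus at most the sum of its squared off-diagonal entries. Lemma 2 gives $EN_{W^+}(2)\le16\Delta$.

*The part $W^-$.* Since $W^-=WP-W^0-W^+$, we have $\|\Sigma^-\|_\infty^{1/2}\le2+\sqrt8+1\le6$. By the definition of the level, $\|P_jx^-\|^2\le\varepsilon_j$ for every $j$. Hence

$$\|x^-\|^4\le2\sum_{i\le j}\|P_ix\|^2\varepsilon_j\le4\sum_i\varepsilon_i\|P_ix\|^2.$$

As $\sum_lE\|P_iw^l\|^2\le4d_i$, Lemma 2 gives

$$EN_{W^-}(7)\le E\|(W^-)^*W^--\Sigma^-\|_2^2\le16\Delta.$$

Adding the four parts by (3), we find $EN_W(K)\le40\Delta$. The proposition follows from (12) and $80\pi_i\le2^{-i-1}$ for $i\ge1$. □

*Proof (of Theorem 1, part (I), upper bound).* Fix $F$ and $\lambda$, and let $\chi$ be the supremum over bases in Definition 1. Put $D_i=D_i(W_{F,\lambda})$. By minimality of $D_i$, we can successively choose $D_i$ orthonormal vectors $t$ with $\Pr\{\|W_{F,\lambda}t\|>1\}>\pi_i$. Thus $\pi_iD_i\le\chi$, and Proposition 2 gives $EN_{W_{F,\lambda}}(K)\le(e+1/2)\chi$.

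The rank of $W-\lambda W_{F,\lambda}$ is at most $\dim F$ plus the number of rows at distance more than $\lambda$ from $F$. By (3),

$$EN_W(K\lambda)\le\dim F+\sum_l\Pr\{\operatorname{dist}(w^l,F)>\lambda\}+EN_{W_{F,\lambda}}(K).\tag{13}$$

Taking the infimum over $F$ gives $EN_W(K\lambda)\le4\nu(\lambda)$. □

For the lower bound we must construct $F$. Step 1 below adapts the exchange argument for leverage scores of [9]. Step 3 uses the Davis–Kahan argument [5].

*Proof (of Theorem 1, part (I), lower bound).* By scaling take $\lambda=1$, and put $\bar N=EN_W(1)$.

*Step 1: a subspace close to most rows.* Let $\tilde W$ be an independent copy of $W$, with $\tilde S=\tilde W^*\tilde W$. Let $F_1$ be spanned by the eigenvectors of $\tilde S$ with eigenvalue above $1$. Let $P$ be the spectral projection of $S+\tilde S$ for $(2,\infty)$. Then $\operatorname{rank}P\le N_W(1)+N_{\tilde W}(1)$.

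Call $x$ *covered at $l$* if $Px=P\tilde W^*z$ for some $z\in\mathbb R^m$ with $z_l=0$ and $\|z\|\le1$. Suppose that $w^l$ is covered at $l$. Then $w^l-\tilde W^*z$ lies in $\ker P$, and it is a combination of the $2m$ rows with coefficient norm at most $\sqrt2$. Its length is therefore at most $2$. Also $\operatorname{dist}(\tilde W^*z,F_1)\le1$, so $\operatorname{dist}(w^l,F_1)\le3$.

Exchanging $w^l$ and $\tilde w^l$ preserves the joint law, $P$ and the other rows. Hence $w^l$ and $\tilde w^l$ are equally likely to be covered at $l$.

Let $\Pi$ project $\mathbb R^m$ orthogonally onto the range of $\tilde WP$. Then

$$(1-\Pi_{ll})P\tilde w^l=\sum_{r\ne l}\Pi_{rl}P\tilde w^r,\qquad\sum_{r\ne l}\Pi_{rl}^2=\Pi_{ll}(1-\Pi_{ll}).$$

So $\tilde w^l$ is covered at $l$ whenever $\Pi_{ll}\le1/2$. This fails for at most $2\operatorname{rank}P$ indices, a number with mean at most $4\bar N$. Since $E\dim F_1=\bar N$, we can fix a realization of $F_1$ with

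$$\dim F_1+\beta\le5\bar N,\qquad\beta:=\sum_l\Pr\{\operatorname{dist}(w^l,F_1)>3\}.\tag{14}$$

*Step 2: large eigenvalues of the covariance.* Let $Z$ have rows

$$z^l=\tfrac13P_{F_1^\perp}w^l\,1\{\operatorname{dist}(w^l,F_1)\le3\}.$$

Then $\|z^l\|\le1$ and $EN_Z(1)\le\bar N$. Let $F_2\perp F_1$ be spanned by the eigenvectors of $EZ^*Z$ with eigenvalue above $8$, and put $d=\dim F_2$.

Let $T$ be the inverse square root of $EZ^*Z$ on $F_2$. The rows of $ZT:F_2\to\mathbb R^m$ have squared length at most $1/8$, and their covariances sum to the identity. Lemma 2 gives $E\|(ZT)^*ZT-\mathrm{Id}\|_2^2\le d/8$. On average, therefore, at least $d/2$ eigenvalues of $(ZT)^*ZT$ exceed $1/2$. Since $s_i(Z)\ge\sqrt8\,s_i(ZT)$, we get $d\le2\bar N$.

*Step 3: the remaining columns.* Put $Y=ZP_{F_2^\perp}$, and apply the notation of Section 2 to its rows $y^l$. We have $\|y^l\|\le1$, $\|\Sigma\|_\infty\le8$ and $EN_Y(1)\le\bar N$.

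Let $P'$ be the spectral projection of $A_l+Q_{y^l}$ for $(3,\infty)$, and $P''$ that of $A_l$ for $[0,1]$. Take eigenvectors $\phi$ and $\psi$ in their respective ranges, with eigenvalues $a$ and $a'$. Then

$$(a-a')\langle\phi,\psi\rangle=\langle\phi,y^l\rangle\langle y^l,\psi\rangle.$$

Squaring and summing over orthonormal eigenbases gives $\|P'P''\|_2\le\|P'y^l\|/2$. Hence $\|P'y^l\|\le2\|(\mathrm{Id}-P'')y^l\|$. Lemma 3 now yields

$$E\operatorname{tr}\big(S_\delta1_{(3,\infty)}(S_\delta)\big)\le4\|\Sigma\|_\infty E\operatorname{tr}1_{(1,\infty)}(S_\delta)\le32\bar N.$$

We have $S_\delta\preceq3\,\mathrm{Id}+S_\delta1_{(3,\infty)}(S_\delta)$, and likewise for $S_{1-\delta}$. So every orthonormal basis satisfies

$$\sum_jE(\|Ye_j\|^2-6)_+\le64\bar N.\tag{15}$$

*Step 4: the bound on $\nu$.* Take $F=F_1\oplus F_2$. If $\operatorname{dist}(w^l,F_1)\le3$, the $l$-th row of $W_{F,11}$ is $3y^l/11$. The other rows have length at most one. Their contribution $b_j$ to $\|W_{F,11}e_j\|^2$ therefore satisfies $\sum_jEb_j\le\beta$. Thus

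$$\|W_{F,11}e_j\|^2\le\tfrac12+\tfrac1{12}(\|Ye_j\|^2-6)_++b_j.$$

By Markov's inequality and (15), $\sum_j\Pr\{\|W_{F,11}e_j\|>1\}\le11\bar N+2\beta$. Together with (14) this gives

$$\nu(11)\le\dim F_1+2\bar N+3\beta+11\bar N\le28\bar N.\qquad\square$$

## 5 From counts to norms

We need to know that the expected counts are also typical. We use the Efron–Stein inequality [7] in the form $\operatorname{Var}Z\le\sum_lE(Z-Z_l)^2$, where $Z_l$ is the value of $Z$ with row $l$ set to zero. Let $h(x)=\min(1,x_+)$.

**Lemma 5.** *(i) Let $\lambda>0$ and $Z=\sum_ih(\ln(s_i^2/\lambda^2))^2$. Then $N_W(2\lambda)\le Z\le N_W(\lambda)$ and $\operatorname{Var}Z\le16EZ$.*

*(ii) Suppose $\|w^l\|\le1$ for all $l$. For an orthonormal basis put $c_j=\|We_j\|^2$ and $Z=\sum_jh(2c_j-1)^2$. Then $\#\{j:c_j>1\}\le Z\le\#\{j:c_j>1/2\}$ and $\operatorname{Var}Z\le32EZ$.*

*Proof.* The comparisons with the counts are immediate.

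(i) Write $x_i=\ln(s_i^2/\lambda^2)$ and $Z(t)=\sum_i(h(x_i)-t)_+$, so that $Z=2\int_0^1Z(t)\,dt$. Let $n_t=\#\{i:x_i>t\}$. Let $\theta_l(t)$ be the $l$-th diagonal entry of the projection onto the first $n_t$ left singular vectors. Then $\sum_l\theta_l(t)=n_t$.

Let $s_i'$ be the singular values after deleting row $l$. Interlacing gives $0\le Z(t)-Z_l(t)\le1$. Compress $S-Q_{w^l}$ to the span of the first $n_t$ right singular vectors and take determinants. This gives

$$\prod_{i\le n_t}s_i'^2\ge(1-\theta_l(t))\prod_{i\le n_t}s_i^2.$$

Hence $Z(t)-Z_l(t)\le\min\big(1,-\ln(1-\theta_l(t))\big)\le2\theta_l(t)$. Using $\theta_l\le1$, we obtain

$$\sum_l(Z-Z_l)^2\le16\sum_l\Big(\int_0^1\theta_l\,dt\Big)^2\le32\int_0^1t\,n_t\,dt=16Z.$$

(ii) Deleting row $l$ lowers $c_j$ by $b_{lj}=\langle w^l,e_j\rangle^2$, and $\sum_jb_{lj}\le1$. The $j$-th term of $Z$ is unchanged if $c_j\ge2$. Otherwise it drops by at most $4h(2c_j-1)b_{lj}$. By the Cauchy–Schwarz inequality,

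$$\sum_l(Z-Z_l)^2\le16\sum_{j:\,c_j<2}h(2c_j-1)^2c_j\le32Z.\qquad\square$$

If $Z\ge0$, $\operatorname{Var}Z\le32EZ$ and $EZ\ge1/224$, the Paley–Zygmund inequality gives

$$\Pr\{Z\ge EZ/2\}\ge c.\tag{16}$$

**Lemma 6.** *Let $a_1\ge\dots\ge a_m\ge0$, and suppose that $EN_W(\lambda)\le k/2$ whenever $\lambda>a_k$. Then $E\Phi(W)\le C(\Phi(a)+E\max_l\|w^l\|)$ for every symmetric norm $\Phi$.*

*Proof.* Adding an arbitrarily small number to all $a_k$, we may assume $a_k>0$ and $EN_W(a_k)\le k/2$. Then $\Pr\{s_1>a_1\}\le1/2$. Lemma 5(i) and Chebyshev's inequality give

$$\Pr\{N_W(2a_k)\ge9k\}\le\frac1{9k}.$$

Take a union bound over the powers of two $k\le m$. With probability at least $1/4$ we have $s_i\le2a_{\lceil i/18\rceil}$ for all $i$, and then $\Phi(W)\le36\Phi(a)$ by (4).

Put $s=2E\max_l\|w^l\|$, which we may assume positive and finite. Split $W$ into the rows of length at most $s$ and the others. By Lemma 1, the first part has expected norm at most $4(36\Phi(a)+s)$.

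The second part has norm at most $\sum_l\|w^l\|1\{\|w^l\|>s\}$. For each $l$, all other rows have length at most $s$ with probability at least $1/2$, independently of $w^l$. The mean of this sum is therefore at most $2E\max_l\|w^l\|$. □

*Proof (of Theorem 1, part (II)).* By part (I), Lemma 6 applies with $a_k=K\tau_k$. This is the upper bound.

If $0<\lambda<\tau_k$, part (I) gives $EN_W(\lambda/11)\ge k/224$. Apply Lemma 5(i) at level $\lambda/22$, together with (16). With probability at least $c$ we have $s_{\lceil k/448\rceil}>\lambda/22$. Hence $\tau_k\le CEs_{\lceil k/448\rceil}$. By (4) and Jensen's inequality, $\Phi(\tau_1,\dots,\tau_m)\le CE\Phi(W)$. Finally, $\max_l\|w^l\|\le s_1\le\Phi(W)$. □

*Proof (of Theorem 1, part (III)).* Write $W_\lambda=W_{\{0\},\lambda}$. The length $\|W_\lambda t\|$ is nonincreasing in $\lambda$ and at most $\|Wt\|/\lambda$. For unit $t$ put

$$q_i(t)=\sup\big\{\lambda>0:\Pr\{\|W_\lambda t\|>1\}>\pi_i\big\},$$

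with $\sup\emptyset=0$. Each $q_i$ is bounded, because $\|W\|_\infty$ is almost surely finite.

Choose $e_1,e_2,\dots$ successively. When $j$ is an odd multiple of $2^i$, let $e_j$ attain at least half the supremum of $q_i$ over the unit vectors orthogonal to its predecessors. If necessary, complete the resulting system to a basis.

Fix $\lambda$ and put $D_i=D_i(W_{3\lambda})$. Suppose that $j\le D_i$ is an odd multiple of $2^i$. By minimality of $D_i$, some unit vector orthogonal to $e_1,\dots,e_{j-1}$ has $q_i\ge3\lambda$. So $q_i(e_j)>\lambda$, and $\Pr\{\|W_\lambda e_j\|>1\}>\pi_i$. There are at least $2^{-i-1}D_i-1/2$ such indices $j$, and at least $D_0/2$ when $i=0$.

Define

$$\chi(\lambda)=\sum_j\Pr\{\|W_\lambda e_j\|>1\},\qquad\beta(\lambda)=\sum_l\Pr\{\|w^l\|>\lambda\}.$$

Since $\sum_{i\ge1}\pi_i<1/2$, Proposition 2 and (13) give

$$EN_W(3K\lambda)\le\beta(\lambda)+6\chi(\lambda)+\tfrac14.$$

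Let $a_k=\inf\{\lambda>0:\beta(\lambda)+6\chi(\lambda)\le k/4\}$. Lemma 6, applied to the numbers $3Ka_k$, yields $E\Phi(W)\le C(\Phi(a)+E\Phi(\mathrm{row}))$.

If $0<\lambda<a_k$, then $\beta(\lambda)>k/8$ or $\chi(\lambda)>k/48$. In the first case apply (16) to the number of rows longer than $\lambda$. In the second apply it to the variable of Lemma 5(ii) for $W_\lambda$. With probability at least $c$, the matrix $W$ has at least $k/96$ rows, or at least $k/96$ columns, longer than $\lambda/2$. Therefore

$$a_k\le C\,E\big(\mathrm{row}_{\lceil k/96\rceil}+\mathrm{col}_{\lceil k/96\rceil}\big).$$

Now (4) and Jensen's inequality prove the upper bound.

The squared row and column lengths are the diagonal entries of $WW^*$ and $W^*W$. They are weakly majorized by $(s_i^2)$ [5]. This gives the reverse inequalities, including the one in (2), for every realization. □

*Proof (of Corollary 1).* Here $\hat{\mathcal R}^m_n(\mathcal F)(\mathbf x)=2B\,E\|W\|_p/(n\sqrt m)$.

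Let $X=\sum_i\sigma_iz_i$ be a Rademacher sum of vectors, with weak variance $v=\sup_{\|u\|=1}\sum_i\langle z_i,u\rangle^2$. By Talagrand's inequality [14, Theorem 4.7], $\|X\|$ exceeds its median by more than $t$ with probability at most $4e^{-t^2/(8v)}$. Hence $\|X\|\le2(E\|X\|^2)^{1/2}+\xi$, where $\xi\ge0$ and $E\xi^r\le(Crv)^{r/2}$.

For the rows this gives $E\|w^l\|^r\le(Cn(1+\gamma r))^{r/2}$.

For the columns, $E\|We_j\|^2=mn\langle\hat Ce_j,e_j\rangle$. By majorization, the square roots of these numbers have $\ell_p$-norm at most $\sqrt{mn}\,\|\hat C\|_{p/2}^{1/2}$. The weak variances $v_j=n\max_l\langle\hat C^le_j,e_j\rangle$ satisfy $v_j\le n(\gamma+1/r)$ and $\sum_jv_j\le mn$. The remainders therefore satisfy

$$\sum_jE\xi_j^r\le rm\,(Cn(1+\gamma r))^{r/2}.$$

Since $r\le p$ and $m^{1/r}\le e\,m^{1/p}$, the upper bound follows from (2).

For the lower bound use the rows, and the columns in an eigenbasis of $\hat C$. The claim follows from majorization, Jensen's inequality and the Khintchine–Kahane inequality $E\|X\|\ge c(E\|X\|^2)^{1/2}$ [14]. □

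## 6 Conclusion

Up to universal constants, the singular spectrum of a matrix with independent rows is accounted for by a fixed subspace, the rows far from it, and the long columns in a fixed basis. This determines the Rademacher complexity of all bounded transformation classes defined by singular values. Three limitations remain.

- The constant $K$ from our proof is very large, so the bounds of [16] and [17] will often be better numerically.
- The subspace and the basis are obtained by optimization using the distributions of the rows. We give no efficient method to compute them.
- Constraints that combine a task graph with a Schatten norm are not covered. They lead to $A^{-1/2}W$ for a positive matrix $A$, and the rows of this matrix are in general dependent.
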